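# Exact Worst-Case Limits of Real-Time Power Balancing with Intermittently Connected Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator clears a power imbalance with distributed storage (DS) units, which serve by charging in a surplus and discharging in a deficit. We determine what can be guaranteed when the imbalance, the prices (within known ranges), and the set of connected units vary arbitrarily. First, consider any units with convex constraints and costs that withdraw their service at a sufficiently low price. Up to an arbitrarily small additive error, a guarantee against a clairvoyant schedule is achievable for fleets of every size if and only if one price-taking unit can meet a corresponding regret bound. In this sense, one clearing price per slot is as good as any centralized randomized control. Second, we find the exact limit for lossy batteries, up to a horizon-independent additive constant. Against a clairvoyant fleet with $\kappa\ge1$ times smaller batteries, the best competitive ratio for cost savings valid for all fleet sizes is $1+1/\kappa$ under constant linear tariffs. It is $1+\Lambda/\kappa$, with an explicit logarithmic $\Lambda$, when tariffs vary and every round trip is profitable. A quadratic Lyapunov function attains the least worst-case excess cost per unit of discharged energy. Third, this optimal coefficient survives self charging with hard deadlines, provided that charging orders are announced early enough, self charging is not too expensive, and ordered energy is counted with discharged energy.

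## I. INTRODUCTION

Batteries in vehicles and buildings can absorb the mismatch between generation and load that remains after scheduling. An aggregator that pools them must divide each imbalance before it sees the next one. It usually has no reliable model of the imbalance, and it does not control when owners connect their batteries.

Sun, Dong, and Liang [1] gave a distributed algorithm for this task that needs no statistics. Each DS unit answers a broadcast price according to a quadratic Lyapunov function. For permanently connected units and an i.i.d. or Markov system state, the cost is within $O(1/V)$ of the optimum, where $V$ grows with the smallest battery. They outlined an extension to units that leave and rejoin, and left open the joint optimization of balancing and self charging.

Such a bound does not say how good a statistics-free algorithm can be. In particular, it does not say whether price-based coordination loses anything to central control, or whether the quadratic function is the right one.

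In this paper, we answer these questions for arbitrary input sequences, including arbitrary connection times. As in [1], the service never opposes the imbalance, and prices lie in known ranges. Our results are as follows.

1. *A fleet is exactly as hard as one price taker.* For convex unit models with a floor price, the guarantees achievable at every fleet size are those of a single-unit regret problem, up to an arbitrarily small additive error. Price clearing achieves all of them (Theorem 1).
2. *The limit for batteries is one integral.* We characterize all achievable combinations of a multiplicative loss and an additive loss per unit of discharged energy (Theorems 2 and 3). The converse applies to sufficiently large fleets, even under centralized randomized control with a known input law. For example, against batteries $\kappa$ times smaller, a real-time fleet can clear a fraction $\kappa/(\kappa+1)$ of the energy that a clairvoyant fleet clears in the long run. No larger fraction holds for all fleet sizes.
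3. *Deadlines do not raise the optimal coefficient.* With self charging, an explicit distributed algorithm meets every deadline and retains the optimal excess cost per unit of energy, now counting discharged and ordered energy (Theorem 4). This requires timely orders, a bounded self-charging cost, and trips that use only ordered energy.

Section II reviews related works, and Section III states the problem. Section IV reduces the fleet to one unit. Section V gives the battery algorithm and proves its optimality. Section VI adds self charging, and Section VII concludes.

**Notation:** We write $x^+=\max\{x,0\}$ and use $[x]_a^b$ for the point of $[a,b]$ nearest to $x$. A star marks the benchmark. Unit and time indices are dropped when they are clear.

## II. RELATED WORKS

### A. Real-Time Storage Management

Lyapunov optimization [3] was adapted to finite batteries in [4] and developed in [1], [2], [5]. Dynamic units are treated in [2] under stochastic assumptions, and [3] also gives bounds against finite lookahead on arbitrary sample paths. These are upper bounds only. Optimal regret rates for one store, relative to restricted policy classes, appear in [6].

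For fleets, foresight is unnecessary in several important cases [7], but not in general [9]. Angeli, Dong, and Strbac [8] show by a two-battery example that partial availability rules out perfect causal dispatch. We determine how large the resulting loss can be.

### B. Online Allocation

When resources are only consumed, our problem resembles online matching, with its ratio $1-1/e$ [10], [11]. Utilization-dependent prices are optimal in several extensions [12]–[15] and nearly optimal for multiple knapsacks with rate limits [16]. The minimax optimality of water-filling is studied in [17]. Each of these results concerns a particular resource model. Theorem 1 instead proves that pricing is optimal for general convex unit dynamics.

The closest work that allocates both replenishment and depletion is by Azar, Buchbinder, Levin, and Vardi [18]. For large inventories, and a benchmark that pays inflated purchase prices, they obtain a logarithmic ratio that is tight up to constant factors. They allow bundles and indivisible goods, which we do not. For divisible energy, we obtain the exact ratio and its dependence on capacity, with no large-inventory assumption. To our knowledge, no exact ratio was known for such a two-sided fleet problem.

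We borrow three techniques. Bounding the benchmark by the upward variation of an inventory price appears in [18]. The use of minimax duality with conditional means of an offline solution is related to [19]. Random rounding to obtain a fixed point follows [20].

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Aggregator-DS System

We use the model of [1], allowing connections and external costs to vary. At the start of slot $t=1,\dots,T$, the following are revealed:

- the direction $\sigma_t\in\{+,-\}$ (surplus or deficit) and the magnitude $g_t\ge0$ of the imbalance;
- the set of connected units, out of $N$;
- the market price $p_t\in[p_{\min},p_{\max}]$, where $p_{\min}\ge0$;
- a convex external cost $C_t$ on $[0,g_t]$, whose slopes lie in a known interval $[\underline c_{\sigma_t},\bar c_{\sigma_t}]\subset[0,\infty)$.

Unit $i$ provides a service amount $x_{i,t}$, which is zero if it is disconnected. We require

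$$0\le x_{i,t}\le r_i,\qquad X_t\triangleq\sum_i x_{i,t}\le g_t. \tag{1}$$

Its energy state $s_{i,t}\in[0,E_i]$ changes by $\delta_{i,t}=\eta_{i,c}x_{i,t}$ in a surplus and by $\delta_{i,t}=-\eta_{i,d}x_{i,t}$ in a deficit, where $0<\eta_{i,c}\le1\le\eta_{i,d}$. Its own cost is $-p_tx_{i,t}$ in a surplus and $p_t\eta_{i,d}x_{i,t}$ in a deficit. Let $H_i$ be the total own cost. The *saving* relative to using no storage is

$$S\triangleq\sum_t\big[C_t(g_t)-C_t(g_t-X_t)\big]-\sum_iH_i. \tag{2}$$

Let $Y_i=\sum_t(-\delta_{i,t})^+$ be the discharged energy, and let $Y=\sum_iY_i$. The degradation budgets of [1] are added in Section V-D.

Per unit of stored energy, the marginal saving lies in $[a,A]$ for charging and in $[b,B]$ for discharging, where

$$a=\frac{\underline c_++p_{\min}}{\eta_c},\quad A=\frac{\bar c_++p_{\max}}{\eta_c},\quad b=\frac{\underline c_-}{\eta_d}-p_{\max},\quad B=\frac{\bar c_-}{\eta_d}-p_{\min}. \tag{3}$$

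Put $\Delta=A+B$ and $\Gamma=\max\{A,|B|\}$. We assume $\Delta>0$.

### B. Problem Statement

The benchmark knows the whole input and chooses its initial states. It has the same rates and efficiencies, and capacities $E_i/\kappa_i$ with $\kappa_i\ge1$. Its maximal saving is $S^*$, so $S^*-S$ is the excess system cost of the algorithm. The case $\kappa_i=1$ compares equal fleets.

**P1:** Find all $\alpha,\gamma\ge0$ for which some real-time algorithm satisfies

$$S^*\le\mathbb E\big[(1+\alpha)S+\gamma Y\big]+\beta \tag{4}$$

for every horizon and every fixed input, with $\beta$ independent of both.

We call such a pair *achievable*. The algorithm may be centralized and randomized. When $\gamma=0$, the number $1+\alpha$ is a competitive ratio.

## IV. DECOMPOSITION INTO SINGLE-UNIT PROBLEMS

### A. General Units and Price Clearing

This section allows more general units. In its $n$th connected slot, a unit sees a *context* $\omega_n$, containing the direction and any other data, such as a market price or a deadline. It takes an action $v_n$ in a compact convex set $K\subset\mathbb R^d$. The first coordinate $x_n\ge0$ of the action is its service amount.

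For each context history, the actions so far must lie in a set $\mathcal X\subset K^n$. Those of the benchmark must lie in a nonempty compact set $\mathcal X^*\subset K^n$. The own cost $H$ and an *allowance* $Z$, such as $\gamma Y_i+\beta_i$, are functions of the contexts and actions. For the empty history, $H=0$ and $Z\ge0$. We assume the following.

**C1:** $\mathcal X$ is closed and convex. As functions of the actions, $H$ is continuous and convex, and $Z$ is continuous and concave.

**C2:** There is a floor price $\lambda_0<0$, common to all units, with the following property. For any prices $\lambda_k\in[\lambda_0,\bar c_{\sigma_k}]$, the income $\sum_k\lambda_kx_k-H$ has a maximizer over $\mathcal X^*$ with $x_k=0$ whenever $\lambda_k=\lambda_0$.

The batteries of Section III satisfy C2 for any $\lambda_0<-\eta_d\Gamma-p_{\max}$. Indeed, a move $\delta\neq0$ made at that price loses more than $\Gamma|\delta|$. Cancel it, and truncate later moves at the capacity limits. The truncations total at most $|\delta|$ and forfeit at most $\Gamma|\delta|$.

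For a price sequence, define the *regret* and the *credit* of a unit by

$$R=\max_{v^*\in\mathcal X^*}\Big[\sum_k\lambda_kx_k^*-H(v^*)\Big]-\Big[\sum_k\lambda_kx_k-H(v)\Big],$$

$$W=\sum_k\max\{\underline c_{\sigma_k},\lambda_k\}\,x_k-H(v).$$

A price $\lambda_t\in[\lambda_0,\bar c_{\sigma_t}]$ *clears* slot $t$ if the units provide amounts that they offer at this price, and

$$g_t-X_t\in Q_t(\lambda_t)\triangleq\arg\max_{0\le q\le g_t}\{\lambda_tq-C_t(q)\}. \tag{5}$$

*Lemma 1:* Suppose that the amounts offered by each unit form a nonempty compact interval that is upper semicontinuous in the price and equals $\{0\}$ at $\lambda_0$. Then a clearing price exists. If every slot is cleared, then

$$S^*-S\le\sum_iR_i,\qquad \sum_iW_i\le S. \tag{6}$$

*Proof:* See Appendix A. ■

### B. Exactness of the Decomposition

A *strategy* for one unit chooses $v_n$ from the contexts and prices up to step $n$. It must keep the actions in $\mathcal X$ and provide no service at price $\lambda_0$.

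**P2:** Find a strategy such that $R\le\alpha W+Z$ for every sequence of contexts and prices.

This problem has no imbalance magnitude and no other unit. Nevertheless, it captures the fleet problem exactly.

*Theorem 1:* Assume C1 and C2, and let $\alpha\ge0$.

1. Suppose that, for every $N$, some real-time algorithm for $N$ copies of a unit satisfies $S^*\le\mathbb E[(1+\alpha)S+\sum_iZ_i]$ on all inputs. Then P2 has a solution.
2. Suppose that P2 has a solution for each unit of a possibly heterogeneous fleet. Then, for every $\epsilon>0$, a deterministic price-clearing algorithm satisfies $S^*\le(1+\alpha)S+\sum_i(Z_i+\epsilon)$ on all inputs. Each offer depends only on the unit's own contexts and the prices it has seen.

*Proof:* See Appendix B. ■

Part 1 holds even if the external tariff is constant. The reason is that a changing set of connected units can reproduce the scarcity behind any price sequence. The theorem does not assert that P2 is easy to solve in general. For batteries, we now solve it in closed form.

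## V. MAIN ALGORITHM AND PERFORMANCE OPTIMALITY

### A. Main Algorithm

Suppose a battery values stored energy at $u$. It then accepts charging that saves at least $\max\{a,-u\}$ and discharging that saves at least $\max\{b,u\}$. Define

$$G(u)=\alpha\big(\max\{a,-u\}+\max\{b,u\}\big)+\gamma,\qquad I(\alpha,\gamma)=\int_{-A}^{B}\frac{du}{G(u)}. \tag{7}$$

The function $G$ is nonnegative and Lipschitz, so $I$ is finite exactly when $G>0$ on $[-A,B]$. In that case, define a decreasing bijection $u:[0,E]\to[-A,B]$ and a concave function $\Psi$ by

$$s=\frac EI\int_{u(s)}^{B}\frac{dv}{G(v)},\qquad \Psi(s)=\int_0^su(y)\,dy. \tag{8}$$

At service price $\lambda$, the income from a move $\delta$ is $-\pi\delta$, where

$$\pi=-\frac{\lambda+p_t}{\eta_c}\ \text{ in a surplus},\qquad \pi=\frac{\lambda}{\eta_d}-p_t\ \text{ in a deficit}.$$

**Algorithm 1** (in each slot):

1. For a broadcast price $\lambda$, each connected unit computes the target $\hat s=u^{-1}([\pi]_{-A}^{B})$.
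2. It offers the service that takes its state from $s$ to $s'=[\hat s]_s^{s+\eta_cr}$ in a surplus, or to $s'=[\hat s]_{s-\eta_dr}^{s}$ in a deficit.
3. The aggregator selects a clearing price, and the units execute their offers.

Each offer maximizes $-\pi\delta+\Psi(s+\delta)$ over the feasible moves. It is continuous and nondecreasing in $\lambda$, and zero at $\lambda_0$. Hence a clearing price exists, and bisection locates it within $\xi$ in $\lceil\log_2((\bar c_\sigma-\lambda_0)/\xi)\rceil$ rounds for any $N$. The analysis below assumes exact clearing. It needs no relation between $r$ and $E$.

### B. Performance Guarantee

*Theorem 2:* Let unit $i$ use parameters $(\alpha,\gamma_i)$ with $I_i(\alpha,\gamma_i)\le\kappa_i$. On every input, Algorithm 1 is feasible and

$$S^*\le(1+\alpha)S+\sum_i\gamma_iY_i+(4+\alpha)\sum_i\Gamma_iE_i. \tag{9}$$

*Proof:* See Appendix C. ■

### C. Optimality Analysis

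The next theorem shows that the condition $I\le\kappa$ is also necessary.

*Theorem 3:* Let $I=I(\alpha,\gamma)<\infty$. There is a constant $K_0$, depending only on $a,A,b,B,\alpha,\gamma$, with the following property. For $N$ identical units and $\kappa<I-K_0N^{-1/3}$, there is an input driven by a finite-state Markov chain on which every real-time algorithm has

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\big[S^*-(1+\alpha)S-\gamma Y\big]>0.$$

The algorithm may be centralized and randomized, and may know the law of the input. On this input, the benchmark can clear the entire imbalance.

*Proof:* See Appendix D. ■

*Corollary 1:* For identical units, $(\alpha,\gamma)$ is achievable at every fleet size if and only if

$$I(\alpha,\gamma)\le\kappa. \tag{10}$$

In particular, the best guarantees valid for all fleet sizes are as follows.

1. If $a+b>0$, the optimal competitive ratio is
$$1+\frac{\Lambda}{\kappa},\qquad \Lambda=1+\ln\frac{(A+b)(a+B)}{(a+b)^2}.$$
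If $a+b\le0$, no finite ratio is achievable.
2. For constant linear external costs and a constant market price, the optimal ratio is $1+1/\kappa$, whatever the rates and efficiencies.
3. For $\alpha=0$, the least achievable $\gamma$ is $\Delta/\kappa$.

*Proof:* For finite $I$, combine Theorems 2 and 3. If $I=\infty$, monotone convergence gives some $\gamma'>\gamma$ with $\kappa<I(\alpha,\gamma')<\infty$, so even the weaker pair $(\alpha,\gamma')$ fails.

Now let $\gamma=0$. If $a+b>0$, the intervals $[-A,-a]$, $[-a,b]$, and $[b,B]$ contribute $\ln\frac{A+b}{a+b}$, $1$, and $\ln\frac{a+B}{a+b}$ to $\alpha I$. If $a+b\le0$, then $G$ vanishes at $\max\{b,-A\}$, so $I=\infty$. Part 2 is the case $a=A$, $b=B$. Part 3 follows from $I(0,\gamma)=\Delta/\gamma$. ■

With unit external slopes and $p_t=0$, the saving is the cleared energy. Part 2 then gives the fraction $\kappa/(\kappa+1)$ stated in Section I.

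*Remarks on the Lyapunov Function:* When $\alpha=0$, the rule does not depend on $\gamma$ or $\kappa$, and

$$\Psi(s)=\text{const}-\frac{(s-VB)^2}{2V},\qquad V=\frac E\Delta.$$

When $\bar c_+=\bar c_-$, these are the function, the shift, and the maximal weight of [1, Eqs. (15), (16)], apart from margins of order $r$. There are two differences: each unit has its own weight, and the drift is minimized exactly. Thus the constant $\Delta$, which arises in [1] from keeping the energy state bounded, is a limit for all algorithms. For the competitive ratio under varying tariffs, (8) gives a different function, quadratic in the middle and exponential near empty and full.

Theorem 2 also gives asymptotic optimality with no statistical assumption.

*Corollary 2:* Fix an infinite input. Let $S_T(z)$ and $S_T^*(z)$ be the savings of Algorithm 1 with $\alpha=0$ and of the clairvoyant optimum, both with capacities $zE_i$. Then

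$$\lim_{z\to\infty}\liminf_{T\to\infty}\frac{S_T(z)}T=\lim_{z\to\infty}\liminf_{T\to\infty}\frac{S^*_T(z)}T.$$

*Proof:* The inner limit on the right is bounded and nondecreasing in $z$. Apply (9) with $\kappa_i=\sqrt z$ and $Y_i\le\eta_{i,d}r_iT$. This gives
$$S^*_T(\sqrt z)-O(T/\sqrt z)-O(z)\le S_T(z)\le S_T^*(z).$$
Divide by $T$ and take the two limits. ■

### D. Degradation Budgets

As in [1], let service cause degradation $D_{\sigma}(x)$, whose long-run average must not exceed $l>0$. We require only that $D_\pm$ be continuous, convex, nondecreasing, and zero at zero. Put $\bar d=\max\{l,D_+(r),D_-(r)\}$.

Following [3], each unit keeps a queue $J_t=(J_{t-1}+D_{\sigma_t}(x_t)-l)^+$ with $J_0=0$. For a chosen $\epsilon>0$, it subtracts $\epsilon J_{t-1}D_{\sigma_t}(x)$ from the objective that defines its offer.

*Proposition 1:* The modified algorithm meets every degradation budget on every input. Suppose that benchmark unit $i$ incurs degradation at most $nl_i+w_i$ in every window of $n$ slots. Then (9) holds with the extra term $\epsilon T\sum_i\bar d_i(w_i+\bar d_i/2)$. Theorem 3 remains true when the benchmark must satisfy this condition with $w_i=0$.

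*Proof:* See Appendix E. ■

Against such benchmarks, the budgets therefore leave the limit (10) unchanged, up to an arbitrarily small cost per slot.

## VI. EXTENSION TO SELF CHARGING WITH DEADLINES

### A. Orders and Trips

Each unit now has a *reserve* $L_t\le E/\kappa$, initially zero, and must hold at least $L_t$ at the end of slot $t$. The owner changes the reserve arbitrarily, subject to these rules.

- In a connected slot, the reserve may rise by $e_t\le\eta_cr$.
- Between slots, the owner may lower the reserve by $f$ and remove energy $d\le f$ from the battery for a trip.
- While an order is pending, and in particular whenever $e_t>0$, a connected unit may buy $z_t\ge0$ outside the service, with $x_t+z_t\le r$. It stores $\eta_cz_t$ at a net cost $q_t\in[0,B]$ per stored unit, which is added to $H$.

The choice $q_t=0$ corresponds to buying energy at the market price at which the model values it. We assume that $E/\kappa$, $\eta_cr$, and all the amounts $e_t,f,d$ are multiples of some $h>0$. Our bound does not depend on $h$.

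An order to reach level $\bar L$ by slot $\tau$, while connected, is equivalent to holding at least $\bar L-\eta_cr(\tau-t)$ in each slot $t\le\tau$. The model therefore covers every order announced before this ramp exceeds the current reserve. The benchmark faces the same orders and trips. Let $O_i=\sum_te_{i,t}$ be the ordered energy.

### B. Algorithm and Guarantee

A rising reserve shrinks the usable range of the battery, which breaks the argument behind Theorem 2. To repair it, the unit keeps accounts for an ordered list of $E/(\kappa h)$ virtual *cells*. The first $L_t/h$ cells are reserved.

Cell $j$ has free content $s_j\in[0,\bar s_j]$, where $\bar s_j=(\kappa-1)h$ if it is reserved and $\bar s_j=\kappa h$ otherwise. The physical state is $L_t+\sum_js_j$, which lies in $[L_t,E]$. Initially the energy is split equally. Every cell uses

$$u(s)=B-\frac{\Delta s}{\kappa h},\qquad \Psi(s)=\int_0^su(y)\,dy.$$

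**Algorithm 2** (for each unit):

1. In a connected slot, reserve the next $e_t/h$ cells.
2. Given $\lambda$, choose $x,z\ge0$ with $x+z\le r$. Divide the energy stored by charging into inflows $\phi_j\ge0$. Divide the sum of $e_t$ and the discharged energy into outflows $\psi_j\ge0$. Make these choices to maximize the income plus $\sum_j\Psi(s_j')$, subject to $s_j'=s_j+\phi_j-\psi_j\in[0,\bar s_j]$.
3. Offer all optimal values of $x$, and execute the one selected at the clearing price.
4. When the reserve falls by $f$ with consumption $d$, release the last $f/h$ reserved cells. Move $d/h$ of them to the end of the list, and add $h$ to the free content of the others.

*Theorem 4:* In the model of Section VI-A, Algorithm 2 is well defined and meets every reserve and capacity constraint. On every input,

$$S^*-S\le\sum_i\frac{\Delta_i}{\kappa_i}(Y_i+O_i)+4\sum_i\Gamma_iE_i. \tag{11}$$

For identical units, no real-time algorithm can replace the common coefficient $\Delta/\kappa$ by a smaller one at every fleet size, whatever its additive constant.

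*Proof:* See Appendix F. ■

## VII. CONCLUSION AND FUTURE WORK

For convex units with a floor price and arbitrary connection times, we have reduced worst-case power balancing to a problem for one price-taking unit. For batteries, the limit over all fleet sizes is (10), and a closed-form distributed rule attains it. The optimal additive coefficient also holds with self charging, when orders are timely and ordered energy is counted.

Our converse uses strongly correlated connection times. The exact limits for permanently connected heterogeneous fleets, and for independently connecting units, remain open. We have also not determined the best coefficient of $O_i$ alone in (11), or the best exponent of $N$ in Theorem 3.

## APPENDIX A
## PROOF OF LEMMA 1

The sum of $Q_t(\lambda)$ and the offered intervals is an upper semicontinuous map with compact interval values. The image of $[\lambda_0,\bar c_\sigma]$ is therefore an interval. It contains $0$, since $0\in Q_t(\lambda_0)$. It contains a value of at least $g_t$, since $g_t\in Q_t(\bar c_\sigma)$. Hence it contains $g_t$.

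By (5), every $X^*\in[0,g_t]$ satisfies

$$C_t(g_t-X_t)-C_t(g_t-X^*)\le\lambda_t(X^*-X_t).$$

Insert the benchmark's amounts, sum over $t$, and include the own costs. This gives the first inequality of (6).

Taking $X^*=0$ gives $C_t(g_t)-C_t(g_t-X_t)\ge\lambda_tX_t$. The same difference is also at least $\underline c_{\sigma_t}X_t$. This gives the second inequality.

## APPENDIX B
## PROOF OF THEOREM 1

*1)* For a nonempty history $\theta$ of contexts and prices, let $F_\theta=R-\alpha W-Z$. This is a continuous convex function of the actions taken at the prefixes of $\theta$.

Let $\mathcal T$ be a finite set of nonempty histories, closed under nonempty prefixes. Let $\mathcal P\subset K^{\mathcal T}$ be the compact convex set of assignments that satisfy the feasibility and floor conditions on $\mathcal T$. We claim that, for every rational distribution $\mu$ with full support on $\mathcal T$, some $v\in\mathcal P$ satisfies

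$$\sum_\theta\mu_\theta F_\theta(v)\le0. \tag{12}$$

The claim suffices. By compactness, it extends to all distributions $\mu$. The minimax theorem for continuous convex-concave functions on compact convex sets then gives $v\in\mathcal P$ with $F_\theta(v)\le0$ for all $\theta\in\mathcal T$. Thus every finite family of the requirements of P2 can be met. Each requirement is closed in the product of one copy of $K$ per history. By Tychonoff's theorem, all of them can be met.

*Construction.* Choose $N$ so that every $N\mu_\theta$ is an integer. Label the units uniformly at random, with exactly $N\mu_\theta$ units labelled $\theta$. For each $\theta$, fix a maximizer $v^*_\theta$ as in C2.

The input has one slot for each $\nu\in\mathcal T$, in order of nondecreasing length. Let $(\omega_\nu,\lambda_\nu)$ be the last entry of $\nu$. In slot $\nu$, connect the $N_\nu$ units whose labels have $\nu$ as a prefix, written $\theta\succeq\nu$, and give them context $\omega_\nu$. The external cost is linear with slope $c_\nu=\max\{\underline c_\sigma,\lambda_\nu\}$, and

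$$g_\nu=N\sum_{\theta\succeq\nu}\mu_\theta x^*_{\theta,\nu}.$$

The benchmark can let every unit labelled $\theta$ follow $v_\theta^*$.

*Averaging.* Let $v_\nu$ be the expected average action of the connected units in slot $\nu$ under the given algorithm. Permuting the labels among these units changes nothing revealed up to that slot. Hence, for each $\theta\succeq\nu$, the expected average action of the units labelled $\theta$ is also $v_\nu$.

The actions along $\theta$ are thus an average of feasible sequences, and are feasible by C1. Moreover, $N_\nu x_\nu\le g_\nu$, and $g_\nu=0$ when $\lambda_\nu=\lambda_0$. So $v\in\mathcal P$.

Average the assumed guarantee over the labelling, and apply Jensen's inequality to $H$ and $Z$. With inner sums over the prefixes of $\theta$, we obtain

$$0\ge\sum_\theta\mu_\theta\Big\{\sum_\nu c_\nu x^*_{\theta,\nu}-H(v_\theta^*)-(1+\alpha)\Big[\sum_\nu c_\nu x_\nu-H(v)\Big]-Z(v)\Big\}.$$

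The right side equals

$$\sum_\theta\mu_\theta F_\theta(v)+\frac1N\sum_{\nu\in\mathcal T}(c_\nu-\lambda_\nu)(g_\nu-N_\nu x_\nu).$$

Every term of the last sum is nonnegative, which proves (12).

*2)* We first make each strategy continuous in the price. For step $n$, choose a finite grid on $[\lambda_0,\bar c_\sigma]$ that contains both endpoints and has mesh at most $\epsilon_n$. Round each price independently and without bias to a neighbouring grid point. The new action is the expectation of the old action on the rounded prices. It is deterministic, causal, continuous in the current price, and feasible by C1. It gives no service at $\lambda_0$.

Let $\bar x$ bound the service amount. For fixed actions, replacing the rounded prices by the true ones changes $R-\alpha W$ by at most $(2+\alpha)\bar x\sum_n\epsilon_n$. Choose the meshes so that this is at most $\epsilon$. By convexity in the actions, the new strategy satisfies $R\le\alpha W+Z+\epsilon$. Now apply Lemma 1.

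## APPENDIX C
## PROOF OF THEOREM 2

We first prove an inequality that is also used in Appendix F.

*Lemma 2:* Let $u$ be continuous and nonincreasing, let $\Psi'=u$, and put $\Phi(s,o)=\Psi(s)-u(s)o$. For $o,o'\in[0,E^*]$,

$$u(s')\big[(s'-s)-(o'-o)\big]\le\Phi(s',o')-\Phi(s,o)+E^*\big(u(s')-u(s)\big)^+.$$

*Proof:* The increment of $\Phi$ equals
$$\Psi(s')-\Psi(s)-u(s')(o'-o)-\big(u(s')-u(s)\big)o.$$
By concavity, $\Psi(s')-\Psi(s)\ge u(s')(s'-s)$. ■

Fix a unit. Feasibility is immediate, because $s'$ lies between $s$ and $\hat s\in[0,E]$.

Since $\lambda\le\bar c_\sigma$, we have $\pi\ge-A$ in a surplus and $\pi\le B$ in a deficit. It follows from Algorithm 1 that $\delta$ is the largest move allowed by the rate and direction if $u(s')>\pi$, and the smallest if $u(s')<\pi$. Thus every move $\delta^*$ allowed by the rate and direction satisfies

$$(u(s')-\pi)(\delta-\delta^*)\ge0. \tag{13}$$

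Let $o$ be the state of a schedule attaining the maximum in $R$, with moves $\delta_t^*$. Then

$$R=\sum_t\pi_t(\delta_t-\delta_t^*)\le\sum_tu(s_t)(\delta_t-\delta_t^*).$$

By (8), $(E/\kappa)|u'|=(I/\kappa)G(u)\le G(u)$. Also $|\Phi|\le2\Gamma E$. Lemma 2 with $E^*=E/\kappa$ therefore gives

$$R\le4\Gamma E+\sum_{t:\delta_t<0}\int_{s_t}^{s_{t-1}}G(u(y))\,dy. \tag{14}$$

Next, take $\delta^*=0$ in (13). It shows that $u\ge\pi$ along a charging move and $u\le\pi$ along a discharging move. The credit of a charging move is thus at least

$$\max\{a,-\pi\}\,\delta\ge\int_s^{s'}\max\{a,-u(y)\}\,dy,$$

and that of a discharging move is at least

$$\max\{b,\pi\}\,|\delta|\ge\int_{s'}^{s}\max\{b,u(y)\}\,dy.$$

The integrals of $\max\{a,-u\}$ over all charging moves and over all discharging moves differ by its integral between $s_0$ and $s_T$. That is at most $AE$ in absolute value. Hence the sum in (14) is at most $\alpha W+\alpha AE+\gamma Y$, and

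$$R\le\alpha W+\gamma Y+(4+\alpha)\Gamma E.$$

Summing over the units and using Lemma 1 proves (9).

## APPENDIX D
## PROOF OF THEOREM 3

The input moves each unit along a ladder of prices, with random reversals. The reversal probabilities make a suitable adjusted price nearly a martingale, except at the two ends of the ladder.

*Step 1: Classes.* Fix $n\ge1$, and let $\pi_k=-A+k\Delta/n$. For $k=1,\dots,n$, define

$$M_{k,+}=\pi_{k-1}-\alpha\max\{a,-\pi_{k-1}\},\qquad M_{k,-}=\pi_k+\alpha\max\{b,\pi_k\}+\gamma.$$

Both sequences increase with $k$. Put $G_k=M_{k,-}-M_{k,+}$, and put $G_k'=M_{k+1,-}-M_{k,+}$ for $k<n$. Then

$$G(\pi_k)\le G_k\le G(\pi_k)+\frac{(1+\alpha)\Delta}{n},\qquad G'_k\ge\max\{G_k,G_{k+1}\}.$$

All these numbers are at most some $\bar G$ independent of $n$. Set

$$N_k=\lfloor n^2/G_k\rfloor,\qquad f_k=\lfloor n^2/G_k'\rfloor\ \ (0<k<n),\qquad f_0=f_n=0.$$

Form classes $(k,+)$ and $(k,-)$, each with $N_k$ units. This uses at most $2n^3/\min G$ units. Any other units never connect.

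Time is divided into rounds. After each round, the classes change as follows, using fresh uniformly random subsets.

- From $(k,-)$, exactly $f_k$ units go to $(k+1,-)$, and the rest go to $(k,+)$.
- From $(k,+)$, exactly $f_{k-1}$ units go to $(k-1,+)$, and the rest go to $(k,-)$.

These moves are possible because $f_k\le\min\{N_k,N_{k+1}\}$ for $0<k<n$. They preserve all class sizes.

*Step 2: Requests.* Let $E^*=E/\kappa$. In each round, every class is connected alone for $m$ slots, where $m\ge E^*/(\eta_cr)$.

- Class $(k,+)$ sees a surplus of $(N_k-f_{k-1})E^*/(\eta_cm)$ per slot, with saving $\max\{a,-\pi_{k-1}\}$ per stored unit.
- Class $(k,-)$ sees a deficit of $(N_k-f_k)E^*/(\eta_dm)$ per slot, with saving $\max\{b,\pi_k\}$ per stored unit.

These savings lie in $[a,A]$ and $[b,B]$, so admissible linear costs and market prices produce them. The partition into classes and the position within the round form a finite-state Markov chain. The magnitudes reveal nothing about the next reassignment.

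The benchmark starts each round with the $+$ classes empty and the $-$ classes full. It fills or empties exactly those units that are about to change sign. This clears every request and restores the starting condition.

*Step 3: A pathwise bound.* For a unit in a given round, let $\delta$ and $\delta^*$ be its net moves under the algorithm and the benchmark. Let $\pi$ be $\pi_{k-1}$ in class $(k,+)$ and $\pi_k$ in class $(k,-)$. Let $M$ be the value $M_{k,\pm}$ of its class.

Within each class, $\sum|\delta|\le\sum|\delta^*|$ by (1). The saving per stored unit is at least $-\pi$ for charging and at least $\pi$ for discharging. Summing over units and rounds, we get $S^*-S\ge\sum\pi(\delta-\delta^*)$.

The definition of $M$ gives $\sum\pi\delta-\alpha S-\gamma Y=\sum M\delta$. Therefore

$$S^*-(1+\alpha)S-\gamma Y\ge-\sum\pi\delta^*+\sum M\delta. \tag{15}$$

In each round, the first term on the right equals

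$$E^*\sum_k\big[(N_k-f_k)\pi_k-(N_k-f_{k-1})\pi_{k-1}\big]=\frac{E^*\Delta}{n}\sum_kN_k\ge E^*n^2\big(I-O(1/n)\big). \tag{16}$$

The last step is a Riemann sum estimate for the Lipschitz function $1/G$.

*Step 4: Drift.* For one unit, let $s_j$ be its state at the end of round $j$. Summation by parts gives

$$\sum_jM_j\delta_j=-\sum_js_j(M_{j+1}-M_j)+O(E).$$

Condition on the input and the algorithm's randomness through round $j$. This fixes $s_j\in[0,E]$, and all members of a class have the same expected increment of $M$. Summed over a class, this increment is

$$f_kG_k'-N_kG_k\ \text{ for }(k,-),\qquad N_kG_k-f_{k-1}G'_{k-1}\ \text{ for }(k,+),$$

where terms with $f_0$ or $f_n$ are zero. Every other product above lies in $[n^2-\bar G,n^2]$. So the total is at most $n^2$ for class $(1,+)$, and at most $\bar G$ for every other class.

Apart from a bounded term, the expectation of $\sum M\delta$ is thus at least $-E(n^2+2n\bar G)$ per round. Combine this with (15), (16), and $\kappa<I$. The expected excess per round is at least

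$$E^*n^2\big(I-\kappa-K_1/n\big),$$

where $K_1$ depends only on $a,A,b,B,\alpha,\gamma$.

Take the largest $n$ with $2n^3/\min G\le N$. For a suitable $K_0$, the excess is positive whenever $\kappa<I-K_0N^{-1/3}$. If no such $n\ge1$ exists, enlarging $K_0$ makes the statement vacuous.

## APPENDIX E
## PROOF OF PROPOSITION 1

Extend $\Psi$ with slope $B$ below $0$ and slope $-A$ above $E$. The extension is concave and differentiable. Moving beyond $[0,E]$ never raises the modified objective, so the offer also maximizes the extended objective over all $x\in[0,r]$. The offer is unique by strict concavity on $[0,E]$, continuous in $\lambda$, and zero at $\lambda_0$. Its optimality condition replaces (13) by

$$(u(s')-\pi)(\delta-\delta^*)\ge\epsilon J_{t-1}\big(D(x)-D(x^*)\big). \tag{17}$$

Taking $x^*=0$ gives

$$0\le\epsilon J_{t-1}D(x)\le(u(s')-\pi)\delta\le\Delta\eta_dr.$$

So the credit bounds of Appendix C still hold. Also, $J$ cannot increase when it exceeds $\Delta\eta_dr/(\epsilon l)$. It is therefore bounded, and the budget is met.

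By (17), the regret bound gains the term $\epsilon\sum_tJ_{t-1}(D^*_t-D_t)$, where $D_t$ and $D_t^*$ are the two degradations in slot $t$. Here $R$ is taken over the benchmark schedules that satisfy the window condition. Squaring the queue update and summing gives

$$\sum_tJ_{t-1}(l-D_t)\le T\bar d^2/2.$$

The benchmark's queue $J^*$, defined in the same way, stays in $[0,w]$. With $y_t=w-J_t^*\in[0,w]$, we have $D_t^*-l\le y_{t-1}-y_t$. Summation by parts gives

$$\sum_tJ_{t-1}(D_t^*-l)\le\sum_{t<T}y_t(J_t-J_{t-1})\le Tw\bar d.$$

Adding the two estimates yields the stated term.

Finally, in Appendix D, take $m$ so large that the benchmark's degradation is at most $l$ in every slot.

## APPENDIX F
## PROOF OF THEOREM 4

Fix a unit and put $\gamma=\Delta/\kappa$.

*Step 1: Removing the cell limits.* Let $\Psi_j$ equal $\Psi$ on $[0,\bar s_j]$, extended with slope $B$ on the left and slope $-A$ on the right. It is concave. The *relaxed problem* is step 2 of Algorithm 2 with $\Psi_j$ in place of $\Psi$ and no limits on $s_j'$. Its feasible set is nonempty, compact, and convex.

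Among its maximizers, take one that minimizes the total distance of the $s'_j$ from their intervals. We show that this distance is zero. Otherwise, one of the following small changes reduces it without lowering the objective.

Suppose first that $s_j'<0$, so that $\psi_j>0$.

- If the unit discharges, reduce the discharge and $\psi_j$. Per stored unit, this gains $B$ and loses $\pi\le B$.
- If it does not discharge and $x+z<r$, increase $z$ and $\phi_j$. This gains $B$ and costs $q_t\le B$.
- Otherwise $\sum_k\phi_k=\eta_cr\ge e_t=\sum_k\psi_k$. Since $\phi_j<\psi_j$, some cell $k$ has $\phi_k>\psi_k$, and hence $s_k'>0$. Shift inflow from $k$ to $j$. This gains $B$ and loses at most $B$.

Suppose next that $s_j'>\bar s_j$.

- If $\phi_j>0$, reduce the charging and $\phi_j$. This gains $A$ and loses at most $A$.
- If $\phi_j=0$, then $j$ is newly reserved and $\psi_j<h$. Since $\sum_k\psi_k\ge e_t$, some cell $k$ either is newly reserved with $\psi_k>h$, or is not newly reserved and has $\psi_k>0$. In both cases $s_k-\psi_k<\bar s_k$. Shift outflow from $k$ to $j$. If $s_k'\ge\bar s_k$, then $\phi_k>0$, and we also reduce the charging and $\phi_k$ by the same amount. This gains $A$ and loses at most $A$.

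So step 2 is feasible, and each of its maximizers solves the relaxed problem.

The offers form a compact interval that is upper semicontinuous in $\lambda$. At $\lambda_0$, service loses more than $\Gamma$ per stored unit, while every slope of $\Psi_j$ is at most $\Gamma$ in absolute value. Thus the only offer at $\lambda_0$ is zero, and Lemma 1 applies.

*Step 2: Cells for the benchmark.* Fill the list from the front with the benchmark's physical energy, at most $h$ per cell. The reserved cells are then full. Let $o_j\in[0,h]$ be the content of cell $j$, less $h$ if it is reserved.

Within a slot, all changes in these contents have the same sign. Count increases as inflows. Count decreases, and $h$ for each newly reserved cell, as outflows. If the benchmark both buys and discharges, add the amount that cancels to both flows of one cell. This represents its action as a feasible point of the relaxed problem, with cell increments $o_j'-o_j$.

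By optimality in the relaxed problem, there are supergradients $\tilde u_j\in\partial\Psi_j(s_j')$ such that the benchmark's income in the slot exceeds the unit's by at most

$$\sum_j\tilde u_j\big[(s_j'-s_j)-(o_j'-o_j)\big]. \tag{18}$$

*Step 3: One cell.* We claim that

$$\tilde u\big[(s'-s)-(o'-o)\big]\le\Phi(s',o')-\Phi(s,o)+\gamma(s-s')^+. \tag{19}$$

If $\tilde u=u(s')$, this is Lemma 2 with $E^*=h$.

Otherwise the cell is reserved, $s'=(\kappa-1)h$, $o'=0$, and $\tilde u\in[-A,u(s')]$. Since (19) is affine in $\tilde u$, it remains to check $\tilde u=-A$. The left side minus the increment of $\Phi$ is then

$$\int_{s'}^{s}(u(y)+A)\,dy-(u(s)+A)\,o.$$

We have $u+A\ge0$ on $[0,\kappa h]$, and $u+A\le\gamma$ on $[s',\kappa h]$. So this expression is at most $\gamma(s-s')^+$, which proves (19).

*Step 4: Summation.* In each slot, $\sum_j(s_j-s_j')^+\le\sum_j\psi_j$, which is $e_t$ plus the discharged energy.

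At a release, a cell moved to the end of the list keeps its pair $(s_j,0)$. Every other released cell goes from $(s_j,0)$ to $(s_j+h,h)$. This preserves the filling rule of Step 2. It changes $\Phi$ by

$$\Psi(s_j+h)-\Psi(s_j)-u(s_j+h)h\ge0.$$

Since $\sum_j|\Phi(s_j,o_j)|\le2\Gamma E$, summing (18) and (19) over time gives $R\le\gamma(Y+O)+4\Gamma E$. Lemma 1 now yields (11).

Inputs without orders are exactly those of Section III. The optimality of the coefficient therefore follows from part 3 of Corollary 1.
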